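# Univariate Two-Layer ReLU Classification at Fixed Weight Decay: Penalized Biases and an $n^{1/5}$ Law for the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

For univariate two-layer ReLU classifiers with very weak $\ell_2$ regularization, penalizing the biases is known to make the minimizer of the logistic loss as sparse as possible: it has $r-1$ kinks on a dataset with $r$ label switches. We ask what happens at other regularization strengths, and find that the effect of the bias penalty can reverse. With unpenalized biases and a skip connection, $r-1$ neurons suffice at every strength. With penalized biases, four label switches among $n$ points can force $n-3$ kinks, from which all but four training inputs can be read off exactly.

We then determine the growth for i.i.d. samples. For piecewise smooth distributions and any fixed strength, optimal networks have $O(n^{1/5})$ neurons in expectation, with no logarithmic factor. This order is attained whenever the population minimizer has a curved part. With penalized biases, that happens even for uniform inputs and noiseless labels with four class breaks, with or without a skip connection. The upper bound comes from a Stein identity in the positions of the inputs.

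## 1 Introduction

Weight decay tends to make the neurons of a wide two-layer ReLU network collapse onto a few directions. General theory explains little of this: representer theorems bound the number of directions by about the number $n$ of training points (Rosset et al., 2007). For univariate classification much more is known. Safran et al. (2022) bounded the number of linear regions of max-margin KKT points in terms of the number $r$ of label switches alone, and Boursier and Flammarion (2023) identified the penalty on the biases as a cause of sparsity.

Drabik et al. (2026) made this picture exact for the regularized logistic loss. Under a mild assumption on the dataset, the minimizer with penalized biases has exactly $r-1$ kinks. Their theorem requires a regularization strength $\lambda$ so small that every training point is classified correctly. For a sample from a density that is positive at the class breaks, their bound on $\lambda$ is of order $1/(n^2\log n)$, so any fixed strength leaves this regime as the sample grows. Two questions arise:

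1. Do the label switches control the number of kinks at every regularization strength?
2. If not, how fast does the width of the optimal network grow with the sample size?

We answer both.

- **The bias penalty can destroy sparsity.** With a skip connection, the answer to question 1 is yes if the biases are not penalized. If they are, a dataset with $r=4$ can require $n-3$ kinks.
- **A general upper bound.** For i.i.d. samples, with or without label noise, the expected width is $O(n^{1/5})$.
- **A matching lower bound without label noise.** With penalized biases, the order $n^{1/5}$ is attained for uniform inputs and an open set of four class breaks and strengths $\lambda$. It is also attained for noisy labels, whenever the log-odds are not piecewise affine and $\lambda$ is small.

These results have two implications for earlier work.

- The bound on $\lambda$ in Drabik et al. can be dropped from their convexity correctness and interval turning conclusions for unpenalized biases with a skip connection. It cannot be dropped from their sparsity conclusion for penalized biases.
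- Their privacy attack on minimal-norm interpolators extracts the at most $2r$ inputs next to the label switches. Stronger regularization can expose $n-4$ inputs.

Complete proofs are in the appendix.

## 2 Setting

**Networks and losses.** With $\sigma(z)=\max\{0,z\}$, a network computes
$$f(x)=a_0x+b_0+\sum_{j=1}^m a_j\,\sigma(w_jx+b_j).$$
The skip connection is absent if $a_0=b_0=0$ is imposed. With $\ell(z)=\log(1+e^{-z})$ and $\lambda>0$, let
$$L_1^{\lambda,\mathrm b}=\frac1n\sum_{i=1}^n\ell\big(y_if(x_i)\big)+\frac\lambda2\sum_{j=1}^m(a_j^2+w_j^2+b_j^2).$$
As in Drabik et al., $L^{\lambda,\mathrm b}$ is this loss without the skip connection, and $L_1^\lambda$ is this loss without the terms $b_j^2$. We leave aside the fourth combination, whose infimum need not be attained. Minimizers are always global and taken over all widths.

**Neurons.** Let $\omega(p)=\sqrt{1+p^2}$ if the biases are penalized, and $\omega(p)=1$ otherwise. A neuron with $w\ne0$ can be written as $c\,\sigma(o(x-p))$, with *kink* $p$ and *orientation* $o\in\{\pm1\}$. It is *convex* if $c>0$ and *concave* if $c<0$. After optimal rescaling, it contributes $\lambda|c|\,\omega(p)$ to the loss.

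To count neurons we must exclude redundant ones. A network is *reduced* if:

- every neuron is nonzero at some input; and
- any two neurons whose output weights have the same sign have preactivations of strictly opposite signs at some input.

A reduced network has width at most $4n$. Two neurons that violate the second condition can be merged without changing the outputs at the inputs. By the triangle inequality, this does not increase the penalty. With penalized biases it strictly decreases the penalty unless the two neurons are proportional. Hence every minimizer can be made reduced, and with penalized biases its function does not change.

We write $W_n$ for the **largest width of a reduced minimizer**, and $K_n$ for the **smallest number of kinks of a minimizer**. Both are $0$ if there is no minimizer. The least width that attains the optimum lies between $K_n$ and $W_n$. With penalized biases, so does the number of kinks of every minimizer.

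**Datasets.** A dataset has inputs $x_1<\dots<x_n$ and labels $y_i\in\{\pm1\}$. Its $r$ label switches divide it into $r+1$ *segments*. We use two terms of Drabik et al. A function is *convexity correct* if each kink lies in the convex hull of a segment other than the first and last, and is convex or concave according as that segment's label is $-1$ or $1$. It is *interval turning* if no input lies strictly between two kinks in the same segment.

Random datasets are i.i.d. samples from $P(dx,y)=\rho_y(x)\,dx$ on a compact interval $\mathcal X$.

**Assumption 1.** The interval $\mathcal X$ is divided into finitely many intervals, called *cells*. On each cell, each of $\rho_+,\rho_-$ either vanishes or extends to a positive $C^2$ function on the closure, and they do not both vanish. Moreover, $\rho_y(x),\rho_{-y}(x'),\rho_y(x'')>0$ for some label $y$ and some $x<x'<x''$ interior to cells.

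The last condition only excludes data separable by an affine function.

**Population minimizers.** Replacing the sample average by the expectation under $P$, and allowing infinite width (Appendix A), gives a minimizer $f_\lambda$ that is unique as a function on $\mathcal X$. We call it *curved* if on some open interval it is $C^2$ with nonzero second derivative.

## 3 Main results

The first theorem answers question 1.

**Theorem 1.**

*(i) For every dataset with $r\ge2$ and every $\lambda>0$, all minimizers of $L_1^\lambda$ are convexity correct and interval turning, and one of them has at most $r-1$ neurons.*

*(ii) For every $n\ge5$ there are $\lambda>0$ and a dataset with labels $1,-1,1,\dots,1,-1,1$ and $x_2<0<x_{n-1}$ such that the following holds. The minimizer of $L_1^{\lambda,\mathrm b}$ is unique in function space, it has $n-3$ kinks $p_0<\dots<p_{n-4}$, and*
$$x_{j+2}=\tan\frac{\arctan p_{j-1}+\arctan p_j}{2}\qquad(1\le j\le n-4).$$

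The dataset in (ii) satisfies the assumption of Drabik et al. By their Corollary 1, its minimizer has three kinks once $\lambda$ is small enough.

*Proof sketch.* Neurons sit where a dual certificate $\varphi$ touches $\pm\omega$. The certificate is convex along a positive segment. It can therefore touch the constant $-1$ on at most one gap there, and cannot touch $1$. However, it can be tangent to the convex function $\sqrt{1+p^2}$ in every gap. ∎

Our main theorem answers question 2. Constants $c,C>0$ depend only on $P$ and $\lambda$, and may change from line to line.

**Theorem 2.** *Under Assumption 1, for each of $L^\lambda_1$, $L^{\lambda,\mathrm b}$, $L_1^{\lambda,\mathrm b}$ and every $\lambda>0$, the following hold.*

*(i) $\mathbb E\,W_n\le Cn^{1/5}$.*

*(ii) If $f_\lambda$ is curved, then $\mathbb P(K_n+1\le\varepsilon n^{1/5})\le C\varepsilon^4+Ce^{-cn}$ for all $\varepsilon>0$. Consequently, both $\mathbb E K_n$ and $\mathbb E W_n$ are $\Theta(n^{1/5})$.*

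*Proof sketch.* Minimizers are within $L^2$ distance about $n^{-2/5}$ of $f_\lambda$. Approximating a curved function that well takes order $n^{1/5}$ kinks, which gives (ii).

Such estimates cannot give (i), because they do not detect neurons with tiny weights. We instead view the optimal loss as a function $V$ of the positions of the positive inputs. Dragging the concave neurons along with these inputs shows that $V$ is semiconcave. Each group of convex neurons lets the network respond to the displacement, and so adds negative curvature to $V$, however small its weights are. Integration by parts bounds the expected negative curvature by $n$ times a generalization gap, which is $O(n^{1/5})$. A second application, on intervals of length $n^{-1/2}$, controls tight clusters of neurons. ∎

It remains to say when $f_\lambda$ is curved. This is to be expected for noisy labels, but the bias penalty produces it without any noise.

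**Theorem 3.**

*(i) There are $R>0$ and a nonempty open set of parameters $(\beta_1,\dots,\beta_4,\lambda)$, with $-R<\beta_1<\beta_2<0<\beta_3<\beta_4<R$, for which the following holds. If the inputs are uniform on $[-R,R]$ and the label is deterministic and switches at each $\beta_k$, then the population minimizers of both $L^{\lambda,\mathrm b}$ and $L_1^{\lambda,\mathrm b}$ are curved.*

*(ii) Under Assumption 1, suppose that on some cell both $\rho_\pm$ are positive and $\log(\rho_+/\rho_-)$ is not affine. Then, for each of the three losses, $f_\lambda$ is curved for all sufficiently small $\lambda$.*

*Proof sketch.* Where the certificate coincides with $\omega$ on an interval, the minimizer equals
$$h=\log\frac{\rho_+-\lambda\omega''}{\rho_-+\lambda\omega''}.\tag{1}$$
With penalized biases, $\omega''=(1+x^2)^{-3/2}$. The penalty thus acts like label noise that transfers density $\lambda\omega''$ from one class to the other, and $h$ can be finite even where $\rho_-=0$. We construct one minimizer that follows $h$, and show that such arcs persist under perturbation. ∎

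For a large sample from a distribution in Theorem 3(i), and with a skip connection, the number of kinks of the sparsest minimizer is therefore as follows.

| | biases not penalized | biases penalized |
|---|---|---|
| $\lambda$ small enough for the sample (Drabik et al.) | $3$ | $3$ |
| $\lambda$ fixed as in Theorem 3(i) | at most $3$ | $\Theta(n^{1/5})$ |

In our uniform example, $\lambda\approx1/8$. Remark 1 in Appendix D gives noiseless examples with balanced labels in which both $\lambda$ and the classification error are arbitrarily small.

## 4 Discussion

The function-space costs with $\omega=1$ and $\omega=\sqrt{1+x^2}$ are due to Savarese et al. (2019) and Boursier and Flammarion (2023), respectively. The latter also showed that minimal-norm interpolators for regression need not be sparsest when the data have long convex stretches. In our examples the labels have only four switches, and the convex stretch is created by the regularizer. Dual certificates are a standard tool. They were used by de Dios and Bruna (2020) and Del Grande et al. (2026) to bound the support of every minimizer, with bounds that are linear in $n$ for univariate inputs.

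The exponent $1/5$ is familiar in nonparametric statistics. Our estimation bound (Lemma 3) is of the type proved by Mammen and van de Geer (1997). For the log-concave maximum likelihood estimator, Balabdaoui et al. (2009) showed that the gap between knots around a point of nonzero curvature is $O_P(n^{-1/5})$. Results of this kind force many knots, but do not limit their number. Polyanskiy and Wu (2020) obtained upper bounds for Gaussian mixtures through complex analysis, which is not available for the ReLU.

The idea of counting knots by integration by parts comes from regression with Gaussian noise. There, Stein's lemma identifies the expected number of knots with the degrees of freedom, up to an additive constant (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012). That argument differentiates with respect to the responses, whereas our labels are binary and may be deterministic. We differentiate with respect to the inputs, using the Wright–Fisher operator known from Stein's method for Dirichlet distributions (Gan et al., 2017). The main new step is Lemma 5, which obtains a second-order inequality although the loss is not smooth in the inputs.

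## 5 Conclusion

Penalizing the biases selects the sparsest classifier under very weak regularization. At a fixed strength, it can force the width to grow like $n^{1/5}$ on noiseless data with a fixed number of class breaks. No distribution satisfying Assumption 1 causes faster growth, even with label noise.

We have not tracked how the constants depend on $\lambda$, so the transition between the two regimes remains open. So does the exact order when $f_\lambda$ is not curved. Our results concern global minimizers, and it would be interesting to know whether stationary points obey the same law.

# Appendix

Appendices B, C and D prove Theorems 1, 2 and 3, respectively. Each depends only on Appendix A. Derivatives at kinks are right derivatives unless indicated otherwise.

## A Background on the convex problem

**Infinite width.** Let $Z$ be the unit circle if the biases are penalized, and $Z=\{(o,-op):o=\pm1,\ p\in\mathcal X\}$ otherwise. For a fixed dataset, take $\mathcal X=[x_1,x_n]$. An infinite-width network is
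$$f(x)=a_0x+b_0+\int_Z\sigma(wx+b)\,d\mu(w,b),$$
where $\mu$ is a signed measure, and its penalty is $\lambda\|\mu\|_{\mathrm{TV}}$. For $L_1^\lambda$, neurons that are not multiples of those in $Z$ are affine on $\mathcal X$, so the skip connection replaces them at no cost. By rescaling and Carathéodory's theorem, allowing infinite width does not change the optimum on a finite dataset.

**Certificates.** Let $P$ be an empirical or population distribution, and let $s(z)=-\ell'(z)=1/(1+e^z)$. Given $f$, define
$$\nu(dx)=\frac1\lambda\sum_y y\,s\big(yf(x)\big)P(dx,y),\qquad \varphi_o(p)=\int\sigma\big(o(x-p)\big)\,d\nu(x).$$
Then $\varphi_o''=\nu$, and $\varphi_+-\varphi_-$ is affine.

The problem is convex. For fixed $(a_0,b_0)$, the measure $\mu$ is optimal if and only if $\int\sigma(wx+b)\,d\nu$ lies in $[-1,1]$ on $Z$ and equals $\pm1$ on the support of $\mu^\pm$. In particular,
$$|\varphi_o|\le\omega\ \text{ on }\mathcal X,\qquad \varphi_o(p)=\operatorname{sgn}(c)\,\omega(p)\ \text{ for every neuron }c\,\sigma(o(x-p)).\tag{2}$$
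With a skip connection, the only further optimality condition is that $\nu$ annihilates affine functions. Then $\varphi_+=\varphi_-=:\varphi$, and $\varphi$ vanishes outside $\mathcal X$.

Conversely, if a continuous compactly supported $\varphi$ satisfies $\varphi''=\nu$, then $\nu$ annihilates affine functions and $\varphi_\pm=\varphi$. In that case (2) is sufficient for optimality.

**Lemma 1.** *Under Assumption 1, there are a constant $M$ and an event $\mathcal A$ of probability at least $1-Ce^{-cn}$ on which every network with regularized loss at most $\log2$ has $|a_0|,|b_0|\le M$. The same bound holds for the population loss.*

*Proof.* Since $\|\mu\|_{\mathrm{TV}}\le(\log2)/\lambda$, the ReLU part is bounded on $\mathcal X$. Choose three disjoint closed intervals, from left to right, on which the labels $y,-y,y$ have positive probability. Let $\mathcal A$ be the event that each receives at least half its expected number of points with its label.

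Each interval then contains a point where the margin for its label is at least $-C$. So the affine function $q(x)=y(a_0x+b_0)$ satisfies $q(x)\ge-C$, $q(x')\le C$ and $q(x'')\ge-C$ at uniformly separated points $x<x'<x''$. This bounds $q$. The population case is the same. ∎

The zero network has loss $\log 2$, so weak-* compactness gives the existence of minimizers, both for the population and on $\mathcal A$. The same argument applies to any fixed dataset with $r\ge2$. By strict convexity of $\ell$, all minimizers agree on the support of the input distribution.

## B Proofs for arbitrary datasets

**Proof of Theorem 1(i).** The certificate $\varphi$ is piecewise affine, and its slope jumps at each $x_i$ by a nonzero amount of sign $y_i$. At the kink $p$ of a convex neuron, $\varphi$ attains its maximum $1$. So either $p$ is a negative input, or $p$ lies in a gap on which $\varphi\equiv1$, and then both ends of the gap are negative inputs.

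Thus $p$ lies in the hull of a negative segment. This segment is not the first or last, because $\varphi\le0$ on such a segment. If $p<p'$ are two such kinks in one segment, concavity gives $\varphi\equiv1$ on $[p,p']$, so $(p,p')$ contains no input. Concave neurons are symmetric.

Finally, the identity $\sigma(z)-\sigma(-z)=z$ lets us give all neurons the same orientation, by changing the skip connection. The neurons in each of the $r-1$ intermediate segments can then be merged. ∎

**Proof of Theorem 1(ii).** Let $k=n-4$. The tangent to $\omega$ at $p$ is $T_p(x)=(1+px)/\omega(p)$. Take parameters
$$x_1<-1<p_0<\dots<p_k<1<x_n.$$
Set $x_2=-1$ and $x_{n-1}=1$, and let $x_{j+2}\in(p_{j-1},p_j)$ be the point where $T_{p_{j-1}}$ and $T_{p_j}$ meet. Since $T_{\tan\theta}(x)=\cos\theta+x\sin\theta$, this point is given by the stated formula.

Let $\varphi=\max_jT_{p_j}$ on $[-1,1]$. Extend it affinely to the value $0$ at $x_1$ and $x_n$, and by zero beyond. Then $0\le\varphi\le\omega$, with $\varphi=\omega$ exactly at the points $p_j$. Its slopes on the $n-1$ gaps are
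$$\frac{T_{p_0}(-1)}{-1-x_1},\quad\omega'(p_0),\ \dots,\ \omega'(p_k),\quad-\frac{T_{p_k}(1)}{x_n-1}.$$
Their Jacobian with respect to the $n-1$ parameters is triangular after reordering, with nonzero diagonal. Hence the vector $(\nu_i)$ of slope jumps is a local diffeomorphism from the parameters to the hyperplane $\sum_i\nu_i=0$.

By Appendix A, the function $f=b_0+\varepsilon\sum_j\sigma(x-p_j)$ with $\varepsilon>0$ is a minimizer provided that
$$\nu_i=\frac{y_i\,s(y_if(x_i))}{n\lambda}\qquad(1\le i\le n).\tag{3}$$
We first solve (3) at $\varepsilon=0$. Choose the parameters so that $\omega'(p_j)=j/k-1/2$ and the outer slopes are $1/k$ and $-1/k$. Then $\nu_i=1/k$ at positive inputs, and $\nu_i=-(n-2)/(2k)$ at the two negative inputs. So (3) holds with $s(b_0)=2/n$ and $\lambda=2k/n^2$.

At $\varepsilon=0$, the right side of (3) depends only on $b_0$. Its derivative has all entries negative, so it is transversal to the hyperplane. The implicit function theorem therefore solves (3), in the parameters and $b_0$, for all small $\varepsilon>0$.

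Any other minimizer has the same values at the inputs, hence the same certificate, hence kinks only at the $p_j$. Its difference from $f$ vanishes at $x_1$ and $x_2$, and so on $(-\infty,p_0]$. Each later piece contains an input in its interior, so by induction the difference vanishes everywhere. ∎

## C Proofs for random datasets

Let $\mathcal F$ be the class of infinite-width networks with $|a_0|,|b_0|\le M$, where $M=0$ if the skip connection is absent. Every dataset in $\mathcal X$ has a finite-width minimizer over $\mathcal F$, and every minimizer over $\mathcal F$ satisfies (2). On $\mathcal A$, these are the unrestricted minimizers.

All minimizers over $\mathcal F$, and also $f_\lambda$, belong to a fixed class
$$\mathcal B=\{f:\ \|f\|_\infty+\|f'\|_\infty+\mathrm{TV}(f')\le C\ \text{ on }\mathcal X\}.$$
In particular, the numbers $s_i=s(y_if(x_i))$ lie in $[c,1]$.

We begin by showing that neurons of one kind are separated by inputs of one label.

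**Lemma 2.** *In a reduced minimizer, a positive input lies strictly between the kinks of any two convex neurons that have the same orientation and have kinks in $\mathcal X$.*

*Proof.* Since the network is reduced, some input lies strictly between the kinks $p<p'$. By (2), $U=\omega-\varphi_o$ is nonnegative and vanishes at $p$ and $p'$. If all inputs in $(p,p')$ were negative, $U$ would be convex on $[p,p']$, and hence zero there. But its slope jumps at each input. ∎

The next lemma is a standard estimate. Let $P_n$ be the empirical distribution and $\|\cdot\|$ the norm of $L^2(\mathcal X)$. For a cell $I$ and a label $y$, put
$$\Delta^f_{I,y}(x,y')=\big(\ell(yf(x))-\ell(yf_\lambda(x))\big)\,\mathbf 1\{x\in I,\ y'=y\}.$$

**Lemma 3.** *There is a random variable $H_n$ with $\mathbb EH_n\le Cn^{-4/5}$ such that every minimizer $f$ over $\mathcal F$ satisfies*
$$\|f-f_\lambda\|^2+\sum_{I,y}\big|(P_n-P)\Delta^f_{I,y}\big|\le H_n.$$

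*Proof.* Members of $\mathcal B$ are differences of uniformly bounded and uniformly Lipschitz convex functions. So $\mathcal B$ has metric entropy $O(\varepsilon^{-1/2})$ in the supremum norm (Bronshtein, 1976).

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L^2(P)$ radius below $\delta$ and bracketing entropy integral $\mathcal J(\delta)$, it gives
$$\sqrt n\,\mathbb E\sup_g|(P_n-P)g|\le C\mathcal J(\delta)\Big(1+\frac{\mathcal J(\delta)}{\delta^2\sqrt n}\Big).$$
Here $\mathcal J(\delta)\le C\delta^{3/4}$. For $\delta\ge\delta_n:=n^{-2/5}$, we get
$$\mathbb E\sup_{f\in\mathcal B,\ \|f-f_\lambda\|\le\delta}\big|(P_n-P)\Delta^f_{I,y}\big|\le C\delta^{3/4}n^{-1/2}.$$
Summing over the shells $\delta=2^k\delta_n$ shows that
$$\Xi_{I,y}=\sup_{f\in\mathcal B}\frac{|(P_n-P)\Delta^f_{I,y}|}{\delta_n+\|f-f_\lambda\|}$$
has expectation at most $C\delta_n$.

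For centered functions bounded by $b$ and with variances at most $v$, such a supremum $\Xi$ has variance at most $C(v+b\,\mathbb E\Xi)/n$ (Boucheron et al., 2013, Chapter 11). Here $v\le C$ and $b\le C/\delta_n$. Thus $\Xi=\sum_{I,y}\Xi_{I,y}$ satisfies $\mathbb E\Xi^2\le C\delta_n^2$.

Since $\ell$ is strongly convex on bounded sets, the population objective at $f$ exceeds its minimum by at least $c\|f-f_\lambda\|^2$. The empirical objective at $f$ is at most that at $f_\lambda$. Hence
$$c\|f-f_\lambda\|^2\le\sum_{I,y}\big|(P_n-P)\Delta^f_{I,y}\big|\le\Xi\,\big(\delta_n+\|f-f_\lambda\|\big).$$
So $H_n=C(\Xi^2+\delta_n^2)$ works. ∎

We now turn to the upper bound, starting with the integration by parts. For a length $\pi>0$, let $\mathcal S=\{0<u_1<\dots<u_N<\pi\}$. For $u\in\mathcal S$ and $v\in[0,\pi]$, define $\zeta^v\in[-1,1]^N$ by
$$\zeta^v_l=\mathbf 1\{v<u_l\}-u_l/\pi.$$

**Lemma 4.** *Suppose $V:\mathcal S\to\mathbb R$ is Lipschitz, and $V-\kappa\|u\|_2^2$ is concave for some $\kappa$. For $u$ uniform on $\mathcal S$,*
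$$\mathbb E\int_0^\pi\nabla^2V[\zeta^v,\zeta^v]\,dv\ \ge\ -\,\mathbb E\sum_{l=1}^N\Big(l-\frac{(N+1)u_l}{\pi}\Big)\partial_lV.$$

Here we use Alexandrov's theorem: $V$ has a second-order expansion almost everywhere, whose matrix $\nabla^2V$ is the density of the absolutely continuous part of the distributional Hessian (Evans and Gariepy, 1992, Section 6.4).

*Proof.* The inner integral equals $\operatorname{tr}(\Gamma\nabla^2V)$, where $\Gamma_{lk}=\min\{u_l,u_k\}-u_lu_k/\pi$. Direct differentiation gives
$$\sum_k\partial_k\Gamma_{lk}=l-(N+1)u_l/\pi.$$
On each facet of $\mathcal S$, namely $u_1=0$, $u_l=u_{l+1}$ or $u_N=\pi$, the matrix $\Gamma$ annihilates the normal vector. So for smooth $V$, the divergence theorem gives equality.

In general, extend $V-\kappa\|u\|_2^2$ to a concave Lipschitz function on $\mathbb R^N$, and mollify. The gradients converge boundedly almost everywhere on $\mathcal S$. The Hessians converge almost everywhere and are bounded above. Since $\Gamma$ is positive semidefinite, the reverse Fatou lemma gives the inequality. ∎

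To apply this, fix a cell $I$ on which $\rho_+>0$, and a closed interval $J$ in its closure. **No constant below depends on $J$.** Let $F(x)=\int_{\min J}^x\rho_+$ and $\pi=F(\max J)$, and let $Q:[0,\pi]\to J$ be the inverse of $F$. Then $c\le Q'\le C$ and $|Q''|\le C$.

Condition on the number $N$ of positive inputs in $J$, and on all the other sample points, which are almost surely distinct. The positive inputs in $J$ are then $Q(u_1),\dots,Q(u_N)$, with $u$ uniform on $\mathcal S$. Let $V(u)$ be $n$ times the minimum of the regularized loss over $\mathcal F$. It is Lipschitz, because all minimizers belong to $\mathcal B$.

Let $p<p'<p''$ be kinks of three convex neurons with the same orientation. Their *hat* is the function $e$ that vanishes outside $(p,p'')$, equals $1$ at $p'$, and is affine on $[p,p']$ and $[p',p'']$. It is a linear combination of the three neurons. We use the following notation:

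- $\delta_e=p''-p$;
- $n_e$ is the number of inputs in $(p,p'')$, which we require to be nonzero;
- $d_e(x)$ is the distance from $x$ to $\{p,p',p''\}$ for $x\in[p,p'']$, and is $0$ elsewhere.

The *score* of the hat is
$$\operatorname{sc}(e)=\frac{\big(\sum_{i:\,y_i=1}d_e(x_i)\big)^2}{n\,n_e\,\delta_e^3}.$$
The central lemma says that each hat contributes negative curvature in proportion to its score, regardless of the weights of its neurons. We write $|\zeta|=\max_l|\zeta_l|$.

**Lemma 5.** *The function $V-Cn\|u\|_2^2$ is concave. Suppose $V$ has a second-order expansion at $u$. Let $f$ be a finite-width minimizer at $u$, let $g=\ell\circ f\circ Q$, and let $\mathcal E$ be a family of hats of $f$ with nonoverlapping supports in $J$. Then*
$$\Big|\nabla V\cdot\zeta-\sum_lg'(u_l)\zeta_l\Big|\le C|\zeta|\quad\text{for all }\zeta\in\mathbb R^N,\tag{4}$$
$$\int_0^\pi\nabla^2V[\zeta^v,\zeta^v]\,dv\le Cn\pi-cn\sum_{e\in\mathcal E}\operatorname{sc}(e).\tag{5}$$

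*Proof.* **Moving the inputs.** For now, let $u\in\mathcal S$ be arbitrary, let $f$ be a finite-width minimizer at $u$, and let $u+\zeta\in\mathcal S$. Extend $\zeta$ to $[0,\pi]$ by linear interpolation, with $\zeta(u_l)=\zeta_l$ and $\zeta(0)=\zeta(\pi)=0$.

Define $T(x)=Q\big(F(x)+\zeta(F(x))\big)$ on $J$, and $T(x)=x$ elsewhere. This is an increasing bijection, and
$$T(x)=x+\xi(x)+O(|\zeta|^2),$$
where $\xi=(Q'\zeta)\circ F$ on $J$ and $\xi=0$ elsewhere.

Apply $T$ to all positive inputs and to the kinks of all concave neurons. Leave the negative inputs, the convex neurons and all coefficients $c_j$ unchanged. Let $\psi_j(z)=\sigma(o_jz)$, and let $z$ and $\tilde z$ be the old and new values of $x_i-p_j$. Then
$$y_ic_j\big[\psi_j(\tilde z)-\psi_j(z)-\psi_j'(z)(\tilde z-z)\big]\ge0.$$
If $y_ic_j>0$, this follows from the convexity of $\psi_j$. If $y_ic_j<0$, the input and the kink are either both mapped by $T$ or both fixed. Then $z$ and $\tilde z$ have the same sign, and the bracket is zero.

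Sum over $j$, noting that $\sum_j|c_j|\le C$ and that constant neurons are unaffected. The margin of point $i$ changes by at least $y_iD_i(\zeta)-C|\zeta|^2$, where
$$D_i(\zeta)=\mathbf 1\{y_i=1\}f'(x_i)\,\xi(x_i)-\sum_{j\text{ concave}}c_j\,\psi_j'(x_i-p_j)\,\xi(p_j)=O(|\zeta|).$$
Since $\ell$ is decreasing, $\ell''\le1/4$, and $\omega$ is smooth, it follows that
$$V(u+\zeta)\le V(u)+A(\zeta)+Cn|\zeta|^2,\tag{6}$$
with the linear form
$$\begin{aligned}A(\zeta)&=-\sum_iy_is_iD_i(\zeta)+n\lambda\sum_{j\text{ concave}}|c_j|\,\omega'(p_j)\,\xi(p_j)\\&=\sum_lg'(u_l)\zeta_l+n\lambda\sum_{j\text{ concave}}|c_j|\,(\varphi_{o_j}+\omega)'(p_j-)\,\xi(p_j).\end{aligned}$$
Inequality (6) holds at every $u\in\mathcal S$. This proves the concavity claim, and shows that $\nabla V=A$ wherever $V$ is differentiable.

Only kinks interior to $J$ contribute to the last sum. By (2), $\varphi_{o_j}+\omega$ has a minimum at each of them. Its left derivative there is thus bounded in absolute value by its slope jump, which is at most $2/(n\lambda)$. This proves (4).

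**Letting the network respond.** Repeat the construction for $f+\sum_et_ee$. Take the numbers $t_e$ so small that the convex neurons stay convex, $\sum_j|c_j|$ grows by at most $1$, and $|t_ee'|\le1$. The margin of point $i$ now changes by at least
$$m_i=y_iD_i(\zeta)+\sum_et_e\big[y_ie(x_i)+\mathbf 1\{y_i=1\}e'(x_i)\,\xi(x_i)\big]-C|\zeta|^2.$$
Its loss changes by at most $-s_im_i+m_i^2/8$. As the supports do not overlap,
$$m_i^2\le2\sum_et_e^2e(x_i)^2+C|\zeta|^2.$$

The penalty is affine in the $t_e$. By the optimality of $f$, its linear part cancels the terms $-t_e\sum_iy_is_ie(x_i)$. With $B_e(\zeta)=\sum_{i:\,y_i=1}s_ie'(x_i)\xi(x_i)$, we obtain
$$V(u+\zeta)\le V(u)+A(\zeta)+Cn|\zeta|^2+\sum_e\Big(\frac{n_e}4t_e^2-t_eB_e(\zeta)\Big).$$
For small $\zeta$, the choice $t_e=2B_e(\zeta)/n_e$ is admissible. So at a point with a second-order expansion, for every $\zeta\in\mathbb R^N$,
$$\tfrac12\nabla^2V[\zeta,\zeta]\le Cn|\zeta|^2-\sum_e\frac{B_e(\zeta)^2}{n_e}.\tag{7}$$

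**Averaging over directions.** Let $\chi=(d_e\operatorname{sgn}e')\circ Q$. This function is Lipschitz, vanishes at $0$ and $\pi$, and satisfies $\int\chi'^2\le C\delta_e$. Moreover, $\int_0^\pi\chi'(v)\zeta^v_l\,dv=\chi(u_l)$. Since $|e'|\ge1/\delta_e$ inside the support of $e$,
$$\int_0^\pi\chi'(v)B_e(\zeta^v)\,dv=B_e\big((\chi(u_l))_l\big)\ge\frac c{\delta_e}\sum_{i:\,y_i=1}d_e(x_i).$$
By the Cauchy–Schwarz inequality, $\int_0^\pi B_e(\zeta^v)^2\,dv\ge c\,n\,n_e\operatorname{sc}(e)$. Integrating (7) with $\zeta=\zeta^v$ gives (5). ∎

We apply the last two lemmas at two scales. Let $\hat f$ be a reduced minimizer of width $W_n$ on $\mathcal A$, and any finite-width minimizer over $\mathcal F$ otherwise. Since widths may be bounded in terms of $n$, definable choice in the real exponential field makes $\hat f$ a measurable function of the sorted sample.

**Lemma 6.** *Let $\mathcal E$ be a measurably chosen family of hats of $\hat f$ with nonoverlapping supports in $I$. Then*
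$$\mathbb E\sum_{e\in\mathcal E}\operatorname{sc}(e)\le Cn^{1/5},\qquad\mathbb E\sum_{e\in\mathcal E:\ \delta_e\le n^{-1/2}/2}\operatorname{sc}(e)\le C.$$

*Proof.* Put $\alpha_l=\big(l-(N+1)u_l/\pi\big)/n$. Then $|\alpha|\le2N/n$, and $\mathbb EN=n\pi$. Combine Lemma 4 with (4) and (5), divide by $n$, and remove the conditioning. This gives
$$c\;\mathbb E\sum_{e\in\mathcal E:\ \operatorname{supp}e\subseteq J}\operatorname{sc}(e)\le C\pi+\mathbb E\sum_lg'(u_l)\alpha_l.\tag{8}$$
Both sums are zero when $N=0$. The function $g'$ has supremum and total variation at most $C$.

**The whole cell.** Take $J$ to be the closure of $I$, so that $\pi$ is a constant. Let $\bar u_l=l\pi/(N+1)$ and $\varepsilon=\max_l|\bar u_l-u_l|$. Then
$$\alpha_l=\frac{N+1}{n\pi}(\bar u_l-u_l),$$
and the prefactor is a bounded function of $N$.

Replacing $g'(u_l)(\bar u_l-u_l)$ by $g(\bar u_l)-g(u_l)$ costs at most $\varepsilon$ times the variation of $g'$ on $[\bar u_l-\varepsilon,\bar u_l+\varepsilon]\cap[0,\pi]$. Each point lies in at most $CN\varepsilon+1$ of these intervals. Also $\sum_lg(\bar u_l)=\frac N\pi\int g+O(1)$. Hence
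$$\sum_lg'(u_l)(\bar u_l-u_l)=\frac N\pi\int_0^\pi g-\sum_lg(u_l)+O(1+N\varepsilon^2).$$
The error has bounded expectation, by the Dvoretzky–Kiefer–Wolfowitz inequality.

With $\ell\circ f_\lambda\circ Q$ in place of $g$, the main term has mean zero given $N$. Subtracting that version, and writing $\Delta=\Delta^{\hat f}_{I,+}$, leaves
$$n(P-P_n)\Delta+(N/\pi-n)P\Delta.$$
Since $(P\Delta)^2\le C\|\hat f-f_\lambda\|^2$, its absolute value is at most $CnH_n+(N/\pi-n)^2/n$. By Lemma 3, this has expectation $O(n^{1/5})$, which proves the first bound.

**Short blocks.** Cut $I$ along a grid of mesh $n^{-1/2}$ into $O(n^{1/2})$ blocks $J_k$, with masses $\pi_k$ and counts $N_k$. Sum (8) over the blocks. The terms $C\pi_k$ add up to at most $C$.

In every block, $g'(u_l)$ is the value at the corresponding input of one function, namely $\ell'(\hat f)\hat f'/\rho_+$. This function has bounded supremum and variation on $I$. List all the $\alpha_l$ from left to right. By summation by parts, the remaining terms add up to at most $C$ times the expected largest absolute partial sum of this list.

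A complete block contributes
$$\frac{N_k+1}n\sum_l\Big(\frac12-\frac{u_l}{\pi_k}\Big).$$
Given the counts, these contributions are independent and centered. By Doob's inequality, their largest absolute partial sum has second moment at most $4\sum_k\mathbb E(N_k+1)^3/n^2\le C$.

An incomplete block contributes at most $\max_kN_k(N_k+1)/n$. This has bounded expectation by Chernoff's inequality, since each $N_k$ is binomial with mean $O(n^{1/2})$.

Thus the hats contained in blocks have bounded expected total score. Every hat with $\delta_e\le n^{-1/2}/2$ is contained in a block of this grid or of its shift by half a mesh. This proves the second bound. ∎

**Proof of Theorem 2(i).** We may assume that $n$ is large. A reduced network has at most two neurons whose preactivations have no zero in the interior of $\mathcal X$, and at most four neurons with any given kink. Negating the labels and the network exchanges convex and concave neurons. It therefore suffices to count the convex neurons of one orientation with kinks interior to one cell $I$.

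If $\rho_+=0$ on $I$, there is at most one, by Lemma 2. Otherwise, let $\eta=1/30$ and $\tau=n^{-1+\eta}$. Let $\mathcal G$ be the event that $\mathcal A$ holds and:

- (a) every subinterval of $I$ of length $t\ge\tau/6$ contains at least $cnt$ positive inputs and at most $Cnt$ inputs;
- (b) no interval of length $n^{-1-\eta}$ contains $61$ inputs.

Chernoff's inequality on a grid of mesh about $\tau/20$ shows that (a) fails with probability $O(1/n)$. Condition (b) fails with probability at most $n(Cn^{-\eta})^{60}=O(1/n)$. As $W_n\le4n$, the complement of $\mathcal G$ contributes $O(1)$ to the expectation.

On $\mathcal G$, list the kinks being counted as $p_0<p_1<\cdots$. Let $\mathcal E$ consist of the hats on the triples $(p_{242k},p_{242k+121},p_{242k+242})$. There are at most $242(|\mathcal E|+1)$ kinks in the list. Off $\mathcal G$, let $\mathcal E$ be empty.

*Hats with $\delta_e\ge\tau$.* The middle third of the longer side has length at least $\delta_e/6$, and $d_e\ge\delta_e/6$ on it. By (a), $\sum_{y_i=1}d_e(x_i)\ge cn\delta_e^2$ and $n_e\le Cn\delta_e$. So $\operatorname{sc}(e)\ge c$. By the first bound of Lemma 6, the expected number of these hats is $O(n^{1/5})$.

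*Hats with $\delta_e<\tau$.* By Lemma 2, the left side contains at least $121$ positive inputs. By (b), the $61$st of them has $d_e\ge n^{-1-\eta}$. By (a), $n_e\le Cn^\eta$. Hence
$$\operatorname{sc}(e)\ge\frac{c\,n^{-2-2\eta}}{n\cdot n^\eta\cdot n^{-3+3\eta}}=c\,n^{-1/5}.$$
By the second bound of Lemma 6, the expected number of these hats is also $O(n^{1/5})$. ∎

**Proof of Theorem 2(ii).** Fix an interval on which $f_\lambda$ is $C^2$ with $|f_\lambda''|\ge c$. On any subinterval of length $t$, the squared $L^2$ distance from $f_\lambda$ to the affine functions is at least $ct^5$. By Jensen's inequality, a network with $k$ kinks therefore has $\|f-f_\lambda\|^2\ge c(k+1)^{-4}$.

On $\mathcal A$, Lemma 3 gives $(K_n+1)^{-4}\le CH_n$, and Markov's inequality gives the stated probability bound. A small fixed $\varepsilon$ then gives $\mathbb EK_n\ge cn^{1/5}$ for large $n$. Together with $K_n\le W_n$ and part (i), this completes the proof. ∎

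## D Proofs for population minimizers

Both parts of Theorem 3 use the following lemma, in which $h$ is the function in (1).

**Lemma 7.** *Consider a sequence of population problems, and an open interval $J$ that lies in a cell of each of them. Suppose that, in each problem, $h$ is defined on $J$ and satisfies $h''>0$ there. If the minimizers converge in measure on $J$ to a strictly convex function, then all but finitely many of them are curved.*

*Proof.* Consider one problem whose minimizer $f$ is not curved. Since $\varphi_+-\varphi_-$ is affine, removing at most one point splits $J$ into open intervals on each of which $\max\{\varphi_+,\varphi_-\}=\varphi_o$ for a fixed $o$.

On such an interval, $U=\omega-\varphi_o$ is nonnegative and $C^2$, and
$$\lambda U''=\lambda\omega''+\rho_--(\rho_++\rho_-)\,s(f)$$
has the sign of $f-h$. By (2), $f$ is concave on each component of $\{U>0\}$.

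Suppose $U$ has two zeros in this interval. It cannot vanish identically between them, since then $f=h$ would be curved. So $\{U>0\}$ has a component with $U=U'=0$ at both ends. Then $U''$, and hence $f-h$, is positive at points arbitrarily close to each end. As $f-h$ is concave on the component, it is positive throughout. So $U'$ is strictly increasing there, a contradiction.

Thus $f$ is concave on each component of $J$ minus at most three points, and so on one of the four open quarters of $J$. If this held for infinitely many problems, a subsequence would be concave on a fixed quarter and would converge almost everywhere on it to a strictly convex function. That is impossible. ∎

**Proof of Theorem 3(i).** We first construct one example. For $0<t<\beta<R$, take inputs uniform on $[-R,R]$, with label $-1$ if $t<|x|<\beta$ and label $1$ otherwise. Set $\lambda=1/(4R)$, so that the density is $2\lambda$. On $(-t,t)$, formula (1) becomes
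$$h(x)=\log\big(2(1+x^2)^{3/2}-1\big).$$
We have $h(0)=h'(0)=0$ and $h''(0)=6$. Take $t$ so small that $h''>0$ on $[-t,t]$, and define
$$f^{(t)}(x)=\int_0^t\big[\sigma(x-p)+\sigma(-x-p)\big]h''(p)\,dp.$$
This function equals $h$ on $[-t,t]$ and continues along the tangents outside. It uses only convex neurons with kinks in $[-t,t]$, and no skip connection.

The corresponding measure $\nu$ is even. Its density is $\omega''$ on $[0,t]$, is $-2s(-f^{(t)})$ on $(t,\beta)$, and is $2s(f^{(t)})$ on $(\beta,R)$. Let $\varphi$ be the even $C^1$ function with $\varphi=\omega$ on $[-t,t]$ and $\varphi''=\nu$.

The values $\varphi'(R)$ and $\varphi(R)$ are smooth functions of $(t,\beta,R)$, including at $t=0$. There they equal
$$R-2\beta\qquad\text{and}\qquad1-R^2/2+(R-\beta)^2.$$
Both vanish at $(\beta,R)=(1,2)$, where their Jacobian in $(\beta,R)$ has determinant $2$. So for small $t>0$, we can choose $\beta$ and $R$ with $\varphi(R)=\varphi'(R)=0$. Then $\varphi$ is supported on $[-R,R]$.

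On $[\beta,R]$, the function $\varphi$ is convex, and hence nonnegative and decreasing. On $[t,\beta]$ it is concave, and hence nonnegative and below the tangent to $\omega$ at $t$. As $\omega$ increases on $[0,\infty)$, we get $0\le\varphi\le\omega$ everywhere. By Appendix A, $f^{(t)}$ is the population minimizer with the skip connection. Since it does not use the skip connection, it is also the minimizer without it.

Now keep $R$ fixed, and let the four breaks and $\lambda$ tend to the values just constructed. The bounds on $\|\mu\|_{\mathrm{TV}}$ and in Lemma 1 hold uniformly, and the objectives converge uniformly on the resulting compact set of networks. By lower semicontinuity and uniqueness, the minimizers converge to $f^{(t)}$ uniformly on $[-R,R]$.

The functions (1) converge in $C^2$ on $J=(-t/2,t/2)$, where $f^{(t)}$ is strictly convex. Lemma 7 therefore applies to every such sequence. Hence the minimizer is curved throughout a neighborhood of the constructed parameters, for both architectures. ∎

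**Proof of Theorem 3(ii).** After negating the labels if necessary, the log-odds $\log(\rho_+/\rho_-)$ have positive second derivative on the closure of some open interval $J$ in the cell. As $\lambda\to0$, the functions (1) converge to the log-odds in $C^2$ on $J$.

Comparison with any fixed network shows that the unregularized risk of $f_\lambda$ tends to the infimum over networks. This equals the infimum over measurable functions, since networks are dense in the continuous functions on $\mathcal X$.

For $x\in J$, the conditional risk $\rho_+\ell(z)+\rho_-\ell(-z)$ exceeds its minimum by at least $c\min\{1,(z-\log(\rho_+/\rho_-))^2\}$, with $c$ independent of $\lambda$. So $f_\lambda$ converges to the log-odds in measure on $J$, and Lemma 7 applies along every sequence $\lambda\to0$. ∎

**Remark 1.** Curved minimizers for noiseless labels also occur when regularization is weak and classification is accurate. Keep $\varphi$, $f^{(t)}$ and the labels $y(x)$ from the proof of Theorem 3(i). For $\gamma>0$, let $f=\gamma f^{(t)}+b_0$, and take the input density
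$$\rho=\lambda\,|\varphi''|\,(1+e^{yf}),$$
where $\lambda$ is the normalizing constant. Then $\nu=\varphi''$, so the curved function $f$ is the population minimizer of $L_1^{\lambda,\mathrm b}$. Its classification error is at most $2\lambda\int|\varphi''|$.

By continuity, $b_0$ can be chosen to make the two labels equally likely. Whatever $b_0$ is, $yf$ is at least a fixed multiple of $\gamma$ on one of two fixed intervals, one in $(t,\beta)$ and the other in $(\beta,R)$. Hence both $\lambda$ and the error tend to $0$ as $\gamma\to\infty$.
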